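# A short convergence proof for the SDC gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** The SDC method of De Asmundis, di Serafino, Hager, Toraldo and Zhang minimizes a strictly convex quadratic function by alternating $h$ steepest descent steps with $m$ steps that share one Yuan steplength. We give a short, self-contained proof of its global and R-linear convergence. A single scalar inequality shows that $g^TA^{1-2m}g$, where $g$ is the gradient and $A$ the Hessian, contracts over each steepest descent step and each group of Yuan steps. A small refinement gives $\|g_k\|\le\kappa^{m-1/2}(1-1/\kappa)^k\|g_0\|$, where $\kappa$ is the condition number of $A$. We also give a direct proof of the result that motivates the method: along steepest descent iterates, the Yuan steplength tends to the reciprocal of the largest eigenvalue, provided that the extreme eigenvalues differ and both are present in the initial gradient. Neither Dai's convergence theorem nor Akaike's asymptotic theory is used.

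**Keywords** gradient methods · Yuan steplength · R-linear convergence · quadratic programming.

## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\; f(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}$$

with $A$ symmetric positive definite, and iterations of the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k), \tag{1.2}$$

which stop if $g_k=0$. The Steepest Descent (SD) method uses the steplength

$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k}. \tag{1.3}$$

After an SD step one may instead use the steplength of Yuan [17],

$$\alpha_k^Y=2\left(\sqrt{\left(\frac1{\alpha_{k-1}^{SD}}-\frac1{\alpha_k^{SD}}\right)^2+\frac{4\|g_k\|^2}{(\alpha_{k-1}^{SD}\|g_{k-1}\|)^2}}+\frac1{\alpha_{k-1}^{SD}}+\frac1{\alpha_k^{SD}}\right)^{-1}. \tag{1.4}$$

Given integers $h\ge2$ and $m\ge1$, the SDC method of De Asmundis et al. [5] repeats a cycle of $h$ SD steps and $m$ steps with a frozen Yuan steplength:

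$$\alpha_k=\begin{cases}\alpha_k^{SD}&\text{if } \operatorname{mod}(k,h+m)<h,\\ \alpha_s^Y&\text{otherwise,}\end{cases} \tag{1.5}$$

where $s$ is the largest index not exceeding $k$ with $\operatorname{mod}(s,h+m)=h$.

The main theorem of [5] says that, from any starting point, SDC either terminates or drives $\|g_k\|$ to zero R-linearly [5, Theorems 4.1–4.2]. The difficulty is that $f$ may increase while the steplength is frozen. The proof in [5] verifies Dai's Property A and then appeals to his general convergence theorem [3]. That theorem rests on an induction over the eigencomponents of the gradient, developed by Raydan [13] and by Dai and Liao [4] for the Barzilai–Borwein (BB) method [2].

Li and Sun [10] found a much shorter induction for BB. It gives the rate $1-1/\kappa$, with constants defined recursively along the spectrum, and Li and Huang [11] extended it to a general class of steplengths. More recently, Yang and Yuan gave two further proofs for BB. One combines a Lyapunov function of the two extreme eigencomponents with compactness and an induction over invariant faces [15]. The other uses compactness to upgrade Raydan's convergence theorem to an R-linear estimate [16].

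We show that SDC needs neither an induction over the spectrum nor a compactness argument, because its groups of steps reduce a fixed norm of the gradient. The closest earlier result is due to Raydan and Svaiter [14]. They proved that the method which uses each SD steplength twice converges Q-linearly in the $A^{-1}$-norm of the error, that is, with respect to $g^TA^{-3}g$. The idea of changing the norm is theirs. Our contribution is the inequality (4.2), which makes the idea work for any number of repetitions and any positive steplength not exceeding the SD one. The argument uses the structure of (1.5), and does not reprove Dai's theorem for other methods such as BB.

The design of SDC rests on a second theorem, which identifies the limit of $\alpha_k^Y$ along SD iterates [5, Theorem 3.1]. It is derived there from the asymptotic results of Akaike [1] and of Nocedal, Sartenaer and Zhu [12]. Other proofs of the underlying two-cycle behaviour of SD are given in [8,9,7]. Like Akaike and Forsythe, we use a bounded monotone sequence. Ours involves a single extreme eigencomponent, and it yields the limit without any study of the accumulation points of the normalized gradients.

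Section 2 recalls the interpretation of the Yuan steplength through a $2\times2$ matrix. Section 3 treats its limit. Section 4, which is independent of Section 3, proves the convergence of SDC. Section 5 contains some conclusions.

Throughout, $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $A$, $d_1,\dots,d_n$ are corresponding orthonormal eigenvectors, $\kappa=\lambda_1/\lambda_n$, and $\|\cdot\|$ is the Euclidean norm. We write $\mu_i^k=d_i^Tg_k$. The eigenvalues need not be distinct. The following assumption is used only in Section 3.

**Assumption 1** *We have $\lambda_1>\lambda_n$, $\mu_1^0\ne0$ and $\mu_n^0\ne0$.*

## 2 Preliminary results

Every iteration (1.2) satisfies

$$g_{k+1}=(I-\alpha_kA)g_k,\qquad \mu_i^{k+1}=(1-\alpha_k\lambda_i)\mu_i^k. \tag{2.1}$$

As long as the gradients are nonzero, we set

$$u_k=\frac{g_k}{\|g_k\|},\qquad a_k=u_k^TAu_k=\frac1{\alpha_k^{SD}}\in[\lambda_n,\lambda_1],$$

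and, for $k\ge1$,

$$\beta_k=a_{k-1}\frac{\|g_k\|}{\|g_{k-1}\|},\qquad \chi_k(t)=(t-a_{k-1})(t-a_k)-\beta_k^2.$$

The next lemma expresses the known fact that $1/\alpha_k^Y$ is a Ritz value of $A$ (see, e.g., [18, Appendix B.1]). We include its proof.

**Lemma 2.1** *Suppose that $x_k$ is obtained from $x_{k-1}$ by an SD step and that $g_k\ne0$. Then $\beta_k\le\lambda_1$, both roots of $\chi_k$ lie in $[\lambda_n,\lambda_1]$, and the larger root is $1/\alpha_k^Y$. Moreover,*

$$1/\lambda_1\le\alpha_k^Y\le\alpha_k^{SD}. \tag{2.2}$$

*Proof* By (2.1),

$$\beta_ku_k=(a_{k-1}I-A)u_{k-1}. \tag{2.3}$$

Taking inner products with $u_{k-1}$ and then with $u_k$ gives $u_{k-1}^Tu_k=0$ and $\beta_k=-u_k^TAu_{k-1}\le\lambda_1$. Thus $U=[u_{k-1},u_k]$ has orthonormal columns, and $\chi_k$ is the characteristic polynomial of

$$U^TAU=\begin{pmatrix}a_{k-1}&-\beta_k\\-\beta_k&a_k\end{pmatrix}.$$

The eigenvalues of this matrix are Rayleigh quotients of $A$, so they lie in $[\lambda_n,\lambda_1]$. The larger one equals $1/\alpha_k^Y$ by the quadratic formula, and it is at least the diagonal entry $a_k$. □

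## 3 Asymptotic behaviour of the Yuan steplength

The following statement contains [5, Theorem 3.1]. Its last limit is the result of [6] used in the original proof. As in [5], we write

$$\rho_k=\frac1{\alpha_{k-1}^{SD}\alpha_k^{SD}}-\frac{\|g_k\|^2}{(\alpha_{k-1}^{SD}\|g_{k-1}\|)^2},$$

so that $\chi_k(t)=t^2-(a_{k-1}+a_k)t+\rho_k$.

**Theorem 3.1** *Under Assumption 1, the SD method for problem (1.1) does not terminate, and*

$$\lim_{k\to\infty}\alpha_k^Y=\frac1{\lambda_1},\qquad \lim_{k\to\infty}\rho_k=\lambda_1\lambda_n,\qquad \lim_{k\to\infty}\left(\frac1{\alpha_{k-1}^{SD}}+\frac1{\alpha_k^{SD}}\right)=\lambda_1+\lambda_n.$$

*Proof* If $\mu_1^k$ and $\mu_n^k$ are nonzero, then $\lambda_n<a_k<\lambda_1$, and (2.1) shows that $\mu_1^{k+1}$ and $\mu_n^{k+1}$ are nonzero. These properties therefore hold for every $k$.

Fix $i\in\{1,n\}$ and define

$$w_k=|\lambda_i-a_k|\,(d_i^Tu_k)^2\in(0,\lambda_1).$$

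By (2.3), $\beta_k\,d_i^Tu_k=(a_{k-1}-\lambda_i)\,d_i^Tu_{k-1}$. Since $\lambda_i-a_{k-1}$ and $\lambda_i-a_k$ have the same sign,

$$\frac{w_k}{w_{k-1}}=\frac{(\lambda_i-a_{k-1})(\lambda_i-a_k)}{\beta_k^2}=1+\frac{\chi_k(\lambda_i)}{\beta_k^2}. \tag{3.1}$$

The roots of $\chi_k$ lie in $[\lambda_n,\lambda_1]$, so $\chi_k(\lambda_i)\ge0$. Hence $\{w_k\}$ is positive, nondecreasing and bounded, and $w_k/w_{k-1}\to1$. As $\beta_k\le\lambda_1$, (3.1) gives $\chi_k(\lambda_i)\to0$.

The polynomial $\chi_k(t)-(t-\lambda_1)(t-\lambda_n)$ has degree at most one and tends to zero at two distinct points, so its coefficients tend to zero. This proves the last two limits. By the quadratic formula, the larger root $1/\alpha_k^Y$ of $\chi_k$ then tends to $\lambda_1$. □

## 4 Convergence analysis of the SDC method

We measure the gradient by

$$V(g)=g^TA^{-p}g,\qquad p=2m-1.$$

**Lemma 4.1** *Let $g\ne0$, $0<\alpha\le g^Tg/g^TAg$ and $j\in\{1,\dots,m\}$. Then*

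$$V\big((I-\alpha A)^jg\big)\le(1-\alpha\lambda_n)\,V(g). \tag{4.1}$$

*Proof* For every $t\ge0$,

$$(1-t)^{2j}\le\max\{1-t,0\}+t^p(t-1). \tag{4.2}$$

Indeed, for $t\le1$ the right-hand side is $(1-t)(1-t^p)\ge(1-t)^2$, and for $t\ge1$ we have $(t-1)^{2j-1}\le t^{2j-1}\le t^p$.

Take $t=\alpha\lambda_i$. Since $\alpha\lambda_n\le1$, the maximum in (4.2) is at most $1-\alpha\lambda_n$. Multiplying by $\lambda_i^{-p}(d_i^Tg)^2$ and summing over $i$, we get

$$V\big((I-\alpha A)^jg\big)\le(1-\alpha\lambda_n)\,V(g)+\alpha^p\big(\alpha\,g^TAg-g^Tg\big).$$

The last term is nonpositive by the hypothesis on $\alpha$. □

The main theorem follows at once.

**Theorem 4.1** *Let the SDC method, with any $h\ge2$ and $m\ge1$, be applied to problem (1.1) from any starting point. Then every iterate with $k\ge1$ satisfies*

$$\|g_k\|\le\kappa^{m-1/2}\left(1-\frac1\kappa\right)^{k/(2m)}\|g_0\|. \tag{4.3}$$

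*In particular, either the method terminates or $\|g_k\|$ tends to zero R-linearly.*

*Proof* Divide the first $k$ steps into blocks. Each SD step is one block, and so is each run of steps with a frozen Yuan steplength, the last run being possibly incomplete. A block has at most $m$ steps, so there are at least $k/m$ blocks.

A block starting at $x_s$ uses a single steplength $\alpha$, equal to $\alpha_s^{SD}$ or $\alpha_s^Y$. By (2.2), in both cases

$$1/\lambda_1\le\alpha\le\alpha_s^{SD}. \tag{4.4}$$

By (2.1) and Lemma 4.1, each block multiplies $V$ by at most $1-1/\kappa$. Therefore

$$\lambda_1^{-p}\|g_k\|^2\le V(g_k)\le(1-1/\kappa)^{k/m}\,V(g_0)\le(1-1/\kappa)^{k/m}\lambda_n^{-p}\|g_0\|^2,$$

which is (4.3). □

This completes the proof of the convergence theorem of [5]. A few more lines give the rate $1-1/\kappa$ of the inductive analyses [10,11], with a constant that depends only on $\kappa$ and $m$.

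**Theorem 4.2** *Under the hypotheses of Theorem 4.1, every iterate with $k\ge1$ satisfies*

$$\|g_k\|\le\kappa^{m-1/2}\left(1-\frac1\kappa\right)^k\|g_0\|.$$

*Proof* Let $q=1-1/\kappa$. If $q=0$, then $g_1=0$, so assume $q>0$. By the previous proof, it suffices to show that a block of $j$ steps with steplength $\alpha$ multiplies $V$ by at most $q^{2j}$. By (4.4), each $t=\alpha\lambda_i$ lies in $[1/\kappa,\kappa]$, so that

$$1-t\le q,\qquad t-1\le qt.$$

If $\alpha\lambda_1\le1+q$, then $|1-\alpha\lambda_i|\le q$ for all $i$, and the claim follows from (2.1).

Otherwise $\alpha\lambda_n>(1+q)/\kappa=1-q^2$. We have $(1-t)^{2j}\le q^{2j-2}(1-t)^2$ when $t\le1$, and $(t-1)^{2j}\le q^{2j-2}t^{2j-1}(t-1)$ when $t\ge1$. Thus, for $t=\alpha\lambda_i$, (4.2) holds with its right-hand side multiplied by $q^{2j-2}$. Summing as in Lemma 4.1, we find that the block multiplies $V$ by at most $q^{2j-2}(1-\alpha\lambda_n)\le q^{2j}$. □

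**Remark 4.1** Only the block structure and (4.4) were used. Both theorems therefore hold for cyclic steepest descent, which uses each SD steplength $m$ times. Lemma 4.1 also covers the rule obtained from (1.5) by replacing $\alpha_s^Y$ with $(a_{s-1}+a_s)^{-1}$ (cf. [5, Remark 4.1]). This steplength lies in $[1/(2\lambda_1),\alpha_s^{SD}]$, so (4.3) holds for that rule with $1-1/(2\kappa)$ in place of $1-1/\kappa$.

**Remark 4.2** Theorem 4.2 of [5] is phrased as the assertion that SDC has Property A, which serves there as the hypothesis of Dai's theorem. We have not needed it, but for completeness we check it by the argument of [5]. It suffices to show that:

(i) $\lambda_n\le1/\alpha_k\le\lambda_1$;

(ii) $1/\alpha_k\ge\frac23\lambda_{l-1}$ whenever $2\le l\le n$, $\varepsilon>0$, and the inequalities $\sum_{i\ge l}(\mu_i^r)^2\le\varepsilon$ and $(\mu_{l-1}^r)^2\ge2\varepsilon$ hold for $\max\{k-m,0\}\le r\le k$.

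Condition (i) follows from (4.4). For (ii), let the block containing step $k$ start at $x_s$, and take $r=s$. The first $l-1$ eigencomponents then carry at least two thirds of $\|g_s\|^2$, so $1/\alpha_k\ge a_s\ge\frac23\lambda_{l-1}$.

## 5 Conclusions

Each of the two theorems behind the SDC method reduces to one elementary relation. Global and R-linear convergence on strictly convex quadratics follows by summing the inequality (4.2) over the spectrum, and the resulting bounds are explicit and independent of the dimension. Under Assumption 1, the limit of the Yuan steplength follows from the identity (3.1).

The convergence argument requires each frozen steplength to be no larger than the SD steplength at the point where it is first used. The BB steplengths need not satisfy this condition, and they are not covered. The bounds are also worst-case estimates, so they do not explain the practical advantage of SDC over steepest descent reported in [5].

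## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
3. Dai, Y.H.: Alternate step gradient method. Optimization **52**, 395–415 (2003)
4. Dai, Y.H., Liao, L.Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. **22**, 1–10 (2002)
5. De Asmundis, R., di Serafino, D., Hager, W.W., Toraldo, G., Zhang, H.: An efficient gradient method using the Yuan steplength. Comput. Optim. Appl. **59**, 541–563 (2014)
6. De Asmundis, R., di Serafino, D., Riccio, F., Toraldo, G.: On spectral properties of steepest descent methods. IMA J. Numer. Anal. **33**, 1416–1435 (2013)
7. Faber, V., Liesen, J., Tichý, P.: On the Forsythe conjecture. BIT **63**, 49 (2023)
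8. Forsythe, G.E.: On the asymptotic directions of the s-dimensional optimum gradient method. Numer. Math. **11**, 57–76 (1968)
9. Gonzaga, C.C., Schneider, R.M.: On the steepest descent algorithm for quadratic functions. Comput. Optim. Appl. **63**, 523–542 (2016)
10. Li, D., Sun, R.: On a faster R-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205 (2021)
11. Li, X.R., Huang, Y.K.: A note on R-linear convergence of nonmonotone gradient methods. J. Oper. Res. Soc. China (2023)
12. Nocedal, J., Sartenaer, A., Zhu, C.: On the behavior of the gradient norm in the steepest descent method. Comput. Optim. Appl. **22**, 5–35 (2002)
13. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**, 321–326 (1993)
14. Raydan, M., Svaiter, B.F.: Relaxed steepest descent and Cauchy-Barzilai-Borwein method. Comput. Optim. Appl. **21**, 155–167 (2002)
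15. Yang, S., Yuan, Y.: Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics. arXiv:2609.12084 (2026)
16. Yang, S., Yuan, Y.: R-linear convergence of Barzilai–Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100 (2026)
17. Yuan, Y.: A new stepsize for the steepest descent method. J. Comput. Math. **24**, 149–156 (2006)
18. Zhou, Y., Gu, R., Yuan, Y.: Structured spectral step-sizes and rebound-aware ordering for gradient methods. arXiv:2606.25311 (2026)
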